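\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{cond}{Condition}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\var}{var}

\title{Non-Restarting CUSUM Charts and the False Discovery Rate\\ under Positive Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many streams can be monitored by running a cumulative sum (CUSUM) chart on each, converting the charts to exact $p$-values and applying the Benjamini--Hochberg procedure. For independent streams this controls the false discovery rate (FDR) at each time. We show that it fails for positively correlated normal streams, although every test is one-sided. For charts without an upper boundary, the worst-case inflation factor at time $t$ is exactly $t$. We then prove that control is restored by using $e^{-S}$ as the $p$-value of a log likelihood ratio chart $S$. This holds for all in-control distributions, any upper boundary and any positive regression dependence between simultaneous observations. Replacing the chart's floor at zero by a barycentre function keeps the guarantee and, for continuous data and no upper boundary, makes $e^{-S}$ exactly uniform in the steady state. By time reversal, running maxima of positively dependent product martingales need no adjustment either.
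\end{abstract}

\section{Introduction}

The CUSUM chart of Page (1954) accumulates evidence that a stream of independent observations has changed distribution. For a change from $X_t\sim N(0,1)$ to $X_t\sim N(\Delta,1)$, where $\Delta>0$, it is
\begin{equation}\label{eq:page}
S_t=\max(S_{t-1}+Z_t,0),\qquad Z_t=\Delta(X_t-\Delta/2),\qquad S_0=0 .
\end{equation}
Gandy and Lau (2012) run such a chart on each of $N$ streams, capped at an upper boundary and never restarted. At time $t$ they convert each chart to a $p$-value using its exact in-control distribution, and apply the procedure of Benjamini and Hochberg (1995), abbreviated BH. For independent streams this controls the FDR, even if a signal counts as false whenever the stream has been in control since its chart last visited zero.

The streams they have in mind are hospitals, which share epidemics and weather. One would expect such common influences to be harmless. Each chart is an increasing function of its observations, and BH is valid for one-sided normal tests with non-negative correlations (Benjamini and Yekutieli, 2001). In this paper we ask whether positive dependence between the observations does pass through the charts.

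The answer depends on how the charts are calibrated. With exact $p$-values, the FDR at nominal level $q$ can approach $1-e^{-qt}$, with all streams in control (Theorem~\ref{thm:t}). Control can fail even under one common correlation (Theorem~\ref{thm:equi}). With the $p$-value $e^{-S_t}$, the FDR is at most $q$ for every $N$ and $t$ (Theorem~\ref{thm:fdr}). The reason is that the chart lies below a second chart, whose in-control distribution is exactly exponential and which does inherit positive dependence (Theorem~\ref{thm:exp}). This second chart can also be used in its own right.

Earlier guarantees for dependent streams allow arbitrary dependence, at a growing cost. The general correction of Benjamini and Yekutieli (2001) divides the level by about $\log N$. Lee et al.\ (2025) and Dandapanthula and Ramdas (2025, Proposition 3.3) apply the e-BH procedure of Wang and Ramdas (2022) to Shiryaev--Roberts or exponentiated CUSUM statistics divided by $t$. Under positive dependence our result removes both factors. For running maxima of e-processes, Tavyrikov et al.\ (2025) note that BH is valid under independence, give a numerical counterexample under dependence, and restore control by shrinking the maxima. The preprint arXiv:2612.26661 studies the correction needed when the processes share a filtration. Dobriban (2026) and Lei (2026) show that BH can fail for normal tests that are two-sided or have some negative correlations. Our counterexamples have neither feature.

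Our contributions are thus a sharp account of the failure of exact $p$-values, a guarantee under positive dependence with no correction factor, and a chart for which that guarantee is attained.

\section{CUSUM Charts with a Barycentre Floor}\label{sec:chart}

Let $Z_1,Z_2,\dots$ be independent real random variables, with known in-control distributions $F_t^*$ satisfying
\begin{equation}\label{eq:one}
\int e^z\,dF_t^*(z)=1 .
\end{equation}
This holds whenever $Z_t$ is the log likelihood ratio of two equivalent distributions. For $Z\sim F_t^*$ put
\[
B_t(z)=\log E(e^Z\mid Z\ge z),
\]
with $B_t(z)=z$ if $\pr(Z\ge z)=0$. The function $B_t$ is non-decreasing and $B_t(z)\ge\max(z,0)$. We study the charts
\begin{equation}\label{eq:chart}
S_t=\min\left[\max\{S_{t-1}+Z_t,\;g_t(Z_t)\},\,h\right],\qquad S_0=0,
\end{equation}
where $h\in(0,\infty]$ is the upper boundary. The \emph{ordinary chart} has $g_t=0$, and is the chart of Gandy and Lau (2012) without rounding. The \emph{barycentre chart} has $g_t=B_t$, and is never below the ordinary chart. In the normal model \eqref{eq:page} its floor is
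\[
B(Z_t)=\log\{\bar\Phi(X_t-\Delta)/\bar\Phi(X_t)\},
\]
where $\bar\Phi=1-\Phi$ is the standard normal tail.

\begin{thm}\label{thm:exp}
Suppose that $Z_t\sim F_t^*$ and that $F_t^*$ is continuous, for all $t$. Start the barycentre chart with $h=\infty$ from an independent standard exponential $S_0$. Then, for every $t$,
\begin{enumerate}
\item[(a)] $S_t$ is standard exponential;
\item[(b)] $E\{f(Z_1,\dots,Z_t)\mid S_t\ge s\}$ is non-decreasing in $s$ for every bounded non-decreasing $f$.
\end{enumerate}
\end{thm}

The proof is in Appendix 1. Throughout, functions are measurable and monotonicity is coordinatewise. If $F_t^*$ does not depend on $t$, then $Z_1+\dots+Z_t\to-\infty$ in control, so the charts started from $0$ and from $S_0$ eventually coincide. The steady state is therefore exactly exponential. That of the ordinary chart usually has to be approximated (Grigg and Spiegelhalter, 2008).

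The floor has a classical origin. Imagine revealing $Z_t$ gradually, by announcing for increasing $z$ whether $Z_t\ge z$. The likelihood ratio climbs continuously to $\exp B_t(Z_t)$ and then drops to $\exp Z_t$. This is the martingale of Dubins and Gilat (1978), and the same barycentre function underlies the embedding of Az\'ema and Yor (1979). Part (a) reflects the resulting absence of overshoot. For related ideas in sequential testing, see Balsubramani (2020) and Fischer and Ramdas (2024). Part (b) is the property that we need, and appears to be new.

Changing the floor costs little. In the model \eqref{eq:page} with $h=\infty$, let $P_\infty^*(s)$ be the steady-state in-control probability that the ordinary chart is at least $s$.

\begin{prop}\label{prop:cost}
In this model suppose that $S_0=0$ and $X_t\sim N(\Delta,1)$ for all $t\ge1$. Let $0<u<1$ and $d=2\log(1/u)/\Delta^2$. For the barycentre chart, the expected number of times $t\ge1$ with $e^{-S_t}>u$ is at most $d$. For the ordinary chart, the expected number with $P_\infty^*(S_t)>u$ is at least $d-1$.
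\end{prop}

Thus at any fixed steady-state level the barycentre chart loses at most one time point on average. The proof is in Appendix 2.

\section{False Discovery Rate}

\subsection{Positively Dependent Streams}

We now observe vectors $\mathbf Z_t=(Z_{1,t},\dots,Z_{N,t})$, with in-control distributions $F_{i,t}^*$ satisfying \eqref{eq:one}. Stream $i$ is \emph{in control} at time $t$ if the distribution of $Z_{i,t}$ equals $F_{i,t}^*$ or is stochastically smaller. Otherwise its distribution is arbitrary. Streams may change state any number of times. We treat the pattern of states as fixed; a random pattern is covered if the assumptions hold conditionally on it.

\begin{cond}\label{cond:pd}
The vectors $\mathbf Z_1,\mathbf Z_2,\dots$ are independent. If stream $i$ is in control at time $t$, then the conditional distribution of $\mathbf Z_t$ given $Z_{i,t}=z$ has a version that is stochastically non-decreasing in $z$ on the support of $Z_{i,t}$.
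\end{cond}

This is the positive regression dependence of Benjamini and Yekutieli (2001), imposed on the observations at one time rather than on the charts. It holds for normal vectors with non-negative correlations. It also holds for observations that are independent given a scalar random effect and have increasing likelihood ratios in it, with $F_{i,t}^*$ the marginal distribution. The dependence may be unknown and may vary with time.

\subsection{Algorithm}

Given $p$-values with order statistics $P_{(1)}\le\dots\le P_{(N)}$, BH at level $q\in(0,1)$ finds the largest $R$ with $P_{(R)}\le qR/N$, taking $R=0$ if there is none. It rejects the $R$ hypotheses whose $p$-values are at most $qR/N$.

\begin{algorithm}[Signals at time $t$]\label{alg}\
\begin{enumerate}
\item Update each stream's ordinary or barycentre chart $S_{i,t}$ by \eqref{eq:chart}.
\item Put $P_{i,t}=\exp(-S_{i,t})$.
\item Signal the streams rejected by BH at level $q$.
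\end{enumerate}
\end{algorithm}

The \emph{exact algorithm} will mean Algorithm 2 of Gandy and Lau (2012) with BH. It uses ordinary charts and $P_{i,t}=P_t^*(S_{i,t})$, where $P_t^*(s)=\pr(S_t\ge s)$ is computed with $Z_\nu\sim F_\nu^*$ for all $\nu$.

\subsection{Null Hypothesis: Chart Determined by In-Control Observations}

Write $S_{i,t}^{(\tau)}$ for the value that chart $i$ would have at time $t$ had it been set to $0$ at time $\tau$. We call a signal false on the event
\[
\bar H_{i,t}=\left\{\text{for some }\tau\in\{0,\dots,t\},\ S_{i,t}=S_{i,t}^{(\tau)}\text{ and stream $i$ is in control on }(\tau,t]\right\}.
\]
This contains both null hypotheses of Gandy and Lau (2012), namely being in control since the start and being in control since a visit to $0$. For the barycentre chart it also contains the event that the stream has been in control at and since a visit to the floor. With $0/0=0$, put
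\[
\mathrm{FDR}_t=E\left[\frac{\#\{i:\text{stream $i$ signals at time $t$ and $\bar H_{i,t}$ occurs}\}}{R}\right].
\]
A bound on $\mathrm{FDR}_t$ also bounds the FDR under the two earlier definitions.

\begin{thm}\label{thm:fdr}
Under Condition~\ref{cond:pd}, for either chart and any upper boundary, Algorithm~\ref{alg} satisfies
\[
\mathrm{FDR}_t\le q\,m_t/N\le q\qquad(t=1,2,\dots),
\]
where $m_t$ is the number of streams in control at time $t$.
\end{thm}

The proof is in Appendix 3. The bound cannot be lowered. Take independent streams that all follow one continuous in-control distribution, and barycentre charts with $h=\infty$. By Theorem~\ref{thm:exp} the $p$-values converge in distribution to independent uniform variables, for which BH has FDR exactly $q$.

\subsection{Running Maxima}

For the ordinary chart, Algorithm~\ref{alg} does not use $F_{i,t}^*$. Theorem~\ref{thm:fdr} then holds with ``in control'' meaning only that $E\exp(Z_{i,t})\le1$, since $F_{i,t}^*$ can be taken to be the distribution of $Z_{i,t}-\log E\exp(Z_{i,t})$. With this meaning, reversing time gives a result on sequential tests.

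\begin{cor}\label{cor:max}
Assume Condition~\ref{cond:pd}, and let $M_{i,k}=\exp(Z_{i,1}+\dots+Z_{i,k})$ with $M_{i,0}=1$. Let the true null hypotheses be the $m_0$ streams that are always in control. For each fixed $t\le\infty$, BH applied to the $p$-values $1/\sup_{k\le t}M_{i,k}$ has FDR at most $qm_0/N$. In particular, if $m_0=N$, the probability of a rejection at any time is at most $q$.
\end{cor}

The case $t=\infty$ is the FDR-sup criterion of Tavyrikov et al.\ (2025), met here without shrinking the maxima. The increments in their counterexample are negatively correlated.

\section{Failure of Exact $p$-Values}\label{sec:fail}

The ordinary chart need not satisfy Theorem~\ref{thm:exp}(b). Rescale \eqref{eq:page} to have $N(-\mu,1)$ increments, with $\mu=\Delta/2$ large. The likeliest way to reach $1.25\mu$ is one step of that size, whereas the likeliest way to reach $2.25\mu$ is two steps of size $1.125\mu$. A higher chart can therefore indicate a \emph{smaller} latest observation, and so fewer signals among correlated streams.

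Let $\mathcal W(q,t)$ be the supremum of $\mathrm{FDR}_t$ for the exact algorithm in the model \eqref{eq:page} with $h=\infty$. The supremum is over $N$, $\Delta$ and independent normal vectors $(X_{1,\nu},\dots,X_{N,\nu})$ with unit variances, non-negative means and non-negative correlations.

\begin{thm}\label{thm:t}
For all $q\in(0,1)$ and $t\ge1$,
\[
1-e^{-qt}\le\mathcal W(q,t)\le qt .
\]
The lower bound holds even if all streams are always in control. Hence $\sup_q\mathcal W(q,t)/q=t$, and $\mathcal W(q,t)\to1$ as $t\to\infty$ for every $q$.
\end{thm}

The construction, in Appendix 4, uses correlations that vary with time. The next result, proved in Appendix 5, shows that control can also fail in the simplest dependent model.

\begin{thm}\label{thm:equi}
For every $q\in(0,1)$ there are $N$, $\Delta$ and $\rho\in(0,1)$ with the following property. Let every pair of streams have correlation $\rho$ at each time. Let a suitable number of streams change from $N(0,1)$ to $N(\Delta,1)$ at time $2$, while the rest stay in control. Then the exact algorithm with $h=\infty$ has FDR above $q$ at time $2$, even if only signals from unchanged streams count as false.
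\end{thm}

A low upper boundary gives an elementary example. Let $q\le1/2$, $N\ge2$ and $\epsilon=q/N$. Each stream records failures with probability $\epsilon$, and its chart tests for a doubling of this probability. The increment is $\log2$ at a failure and otherwise $-\delta$, where $\delta=\log\{(1-\epsilon)/(1-2\epsilon)\}$. Note that $(N-1)\delta\le q<\log2$. Take $h=\log2$ and $t\ge N$, and call time $t-k+1$ \emph{lag} $k$. A stream whose last failure was at lag $k\le N$ has chart value $h-(k-1)\delta$ and exact $p$-value $1-(1-\epsilon)^k\le qk/N$.

At each lag $k\le N$, form $\lfloor N/k\rfloor$ disjoint groups of $k$ streams. Let each group share one observation, with everything else independent. Condition~\ref{cond:pd} holds, all streams are in control, and a failure in any group makes BH reject. Therefore
\[
\mathrm{FDR}_t\ge1-(1-q/N)^{\sum_{k=1}^N\lfloor N/k\rfloor}.
\]
For $N=100$ and $q=0.05$ the exponent is $482$ and the bound exceeds $0.21$. It tends to $1$ as $N\to\infty$.

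\section{Discussion}

The normal counterexamples use large shifts, and the excess established in Theorem~\ref{thm:equi} is small. For moderate shifts our method limits the damage. Appendix 3 shows that, under Condition~\ref{cond:pd}, ordinary charts with the steady-state $p$-values $P_\infty^*(S_{i,t})$ satisfy
\begin{equation}\label{eq:steady}
\mathrm{FDR}_t\le q\,\Phi(\Delta/2)/\Phi(-\Delta/2),
\end{equation}
which is below $2.25q$ for $\Delta=1$. We do not know whether the nominal level can be exceeded at $\Delta=1$.

Theorem~\ref{thm:fdr} is pointwise in time. It does not cover serial dependence, negative correlation, or versions of BH that estimate the number of true null hypotheses. With a finite upper boundary, $e^{-S_t}$ remains valid but is conservative near the boundary. It would be useful to modify the ceiling, as we have modified the floor, so as to remove this slack while keeping Theorem~\ref{thm:exp}(b).

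\appendix
\section*{Appendix 1}
\subsection*{Proof of Theorem~\ref{thm:exp}}

We prove a version that allows atoms. Let $Q_t$ be the quantile function of $F_t^*$, and put
\[
\ell_t(v)=\exp Q_t(1-v),\qquad\beta_t(v)=\int_0^v\ell_t(y)\,dy .
\]
The function $\ell_t$ is positive and non-increasing on $(0,1)$. By \eqref{eq:one}, $\beta_t$ is a concave increasing bijection of $[0,1]$. Hence $\beta_t(v)/v$ is non-increasing and at least $\max\{1,\ell_t(v)\}$.

If $z=Q_t(1-v)$ and $\bar v$ is the mass that $F_t^*$ gives to $[z,\infty)$, then $\bar v\ge v$ and $\exp B_t(z)=\beta_t(\bar v)/\bar v$. Thus
\begin{equation}\label{eq:B}
B_t\{Q_t(1-v)\}\le\log\{\beta_t(v)/v\},
\end{equation}
with equality when $F_t^*$ is continuous.

\begin{lem}\label{lem:key}
Let $U_0,V_1,V_2,\dots$ be independent and uniform on $(0,1)$, and define
\begin{equation}\label{eq:U}
U_t=\min\left\{\frac{U_{t-1}}{\ell_t(V_t)},\ \frac{V_t}{\beta_t(V_t)}\right\}.
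\end{equation}
Then $U_t$ is uniform, and $E\{f(V_1,\dots,V_t)\mid U_t\le u\}$ is non-decreasing in $u\in(0,1]$ for every bounded non-decreasing $f$.
\end{lem}

\noindent\emph{Proof.} We use induction on $t$, the case $t=0$ being trivial. Drop the subscript from $\ell_t$ and $\beta_t$. By the induction hypothesis,
\[
\psi(y,v)=E\{f(V_1,\dots,V_{t-1},v)\mid U_{t-1}\le y\}
\]
is non-decreasing in both arguments.

Fix $u\in(0,1]$. By concavity, $\{v\in[0,1]:v\le u\beta(v)\}$ is an interval $[0,a]$, and $a=u\beta(a)$. If $V_t\le a$, then $U_t\le u$ whatever the value of $U_{t-1}$. If $V_t=v>a$, then $U_t\le u$ exactly when $U_{t-1}\le u\ell(v)$, and here $u\ell(v)\le u\beta(v)/v<1$. Since $U_{t-1}$ is uniform,
\[
E\{f\,1(U_t\le u)\}=\int_0^a\psi(1,v)\,dv+\int_a^1u\ell(v)\,\psi\{u\ell(v),v\}\,dv .
\]
Substitute $v=uw$ in the first integral and $v=\gamma(w)$ in the second, where $\gamma=\beta^{-1}$. The ranges become $(0,\beta(a))$ and $(\beta(a),1)$, and $w\le\beta(a)$ is equivalent to $\gamma(w)\le uw$. Therefore
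\[
\frac{E\{f\,1(U_t\le u)\}}{u}=\int_0^1\Psi(u,w)\,dw,\qquad
\Psi(u,w)=\begin{cases}\psi[u\ell\{\gamma(w)\},\gamma(w)],&uw<\gamma(w),\\ \psi(1,uw),&uw\ge\gamma(w).\end{cases}
\]
Taking $f=1$ shows that $U_t$ is uniform. Now fix $w$ and increase $u$. The second argument of $\psi$ is $\max\{\gamma(w),uw\}$, which does not decrease. The first argument increases and stays below $1$ until the second case applies, after which it equals $1$. So $\Psi(u,w)$ is non-decreasing in $u$. \hfill$\square$

\medskip
For Theorem~\ref{thm:exp}, represent $Z_t=Q_t(1-V_t)$ and $S_0=-\log U_0$. Equality in \eqref{eq:B} gives $S_t=-\log U_t$ for all $t$. As $Z_t$ is a non-increasing function of $V_t$, both parts follow from Lemma~\ref{lem:key}.

\section*{Appendix 2}
\subsection*{Proof of Proposition~\ref{prop:cost}}

Put $I=\Delta^2/2$, $s=\log(1/u)$ and $T_k=Z_1+\dots+Z_k$. Subscripts $0$ and $1$ refer to $Z_k\sim N(-I,2I)$ and $Z_k\sim N(I,2I)$ respectively.

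Unroll \eqref{eq:chart}, use $B(z)\ge z$ and reverse time. This shows that the barycentre chart $S_t$ has the distribution of $\max_{1\le k\le t}\{T_{k-1}+B(Z_k)\}$. The first expected number is therefore $E_1\kappa-1$, where
\[
\kappa=\inf\{k\ge1:T_{k-1}+B(Z_k)\ge s\}.
\]
This time is at most the first passage time of $T_k$ to $[s,\infty)$. Hence it has finite mean, and $T_{k-1}<s$ on $\{\kappa\ge k\}$. The function $B$ is an increasing bijection from the real line to $(0,\infty)$. So on $\{\kappa\ge k\}$ we have $\kappa=k$ exactly when $Z_k\ge a$, where $B(a)=s-T_{k-1}$. With $K(\theta)=\log E_0(e^{\theta Z}\mid Z\ge a)$,
\[
E_1(T_\kappa-s\mid\kappa=k,Z_1,\dots,Z_{k-1})=K'(1)-K(1)=\int_0^1\theta K''(\theta)\,d\theta\le I .
\]
The inequality holds because $K''(\theta)$ is the variance of a normal variable of variance $2I$ truncated to a half-line, and so is at most $2I$. Wald's identity gives $I\,E_1\kappa\le s+I$, that is, $E_1\kappa-1\le d$.

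The second expected number is likewise $E_1\kappa'-1$, where $\kappa'=\inf\{k:P_\infty^*(T_k)\le u\}$ has finite mean. Since $P_\infty^*$ is the in-control tail function of $\max_{k\ge0}T_k$, a change of measure, Jensen's inequality and Wald's identity give
\[
u\ge\pr_0(\kappa'<\infty)=E_1\exp(-T_{\kappa'})\ge\exp(-I\,E_1\kappa').
\]
Hence $E_1\kappa'\ge d$.

\section*{Appendix 3}
\subsection*{Proofs of Theorem~\ref{thm:fdr}, Corollary~\ref{cor:max} and Inequality \eqref{eq:steady}}

The following lemma is standard (Benjamini and Yekutieli, 2001; Blanchard and Roquain, 2008).

\begin{lem}\label{lem:by}
Let $U$ be uniform on $(0,1)$ and let $R$ take values in $\{0,\dots,N\}$. If $\pr(R\le r\mid U\le u)$ is non-decreasing in $u>0$ for each $r$, then $E\{1(U\le cR)/R\}\le c$ for every $c>0$.
\end{lem}

\noindent\emph{Proof.} The expectation is at most
\[
c\sum_{r=1}^N\{\pr(R\le r\mid U\le cr)-\pr(R\le r-1\mid U\le cr)\}.
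\]
For $r\ge2$ the subtracted term is at least the positive term with index $r-1$, so the sum is at most $1$. \hfill$\square$

\medskip\noindent\emph{Proof of Theorem~\ref{thm:fdr}.} Fix $i$, and let $\sigma$ be the last time up to $t$ at which stream $i$ is out of control, with $\sigma=0$ if there is none. The charts are non-negative and the update \eqref{eq:chart} is monotone, so $S_{i,t}^{(\tau)}\le S_{i,t}^{(\sigma)}$ for $\sigma\le\tau\le t$. Thus
\begin{equation}\label{eq:restart}
S_{i,t}\le S_{i,t}^{(\sigma)}\quad\text{on }\bar H_{i,t}.
\end{equation}
If $\sigma=t$, this gives $P_{i,t}=1$, and stream $i$ cannot signal falsely. It remains to show that each of the $m_t$ streams with $\sigma<t$ contributes at most $q/N$ to $\mathrm{FDR}_t$.

For $\sigma<\nu\le t$, let $F_{i,\nu}$ be the true distribution of $Z_{i,\nu}$. Using independent randomization at atoms, construct from $Z_{i,\nu}$ a uniform variable $V_\nu$ with $Z_{i,\nu}=F_{i,\nu}^{-1}(1-V_\nu)$. Define $\ell_\nu$ and $\beta_\nu$ from $F_{i,\nu}^*$ as in Appendix 1. Since the stream is in control, \eqref{eq:B} gives, for either floor,
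\[
Z_{i,\nu}\le\log\ell_\nu(V_\nu),\qquad g_{i,\nu}(Z_{i,\nu})\le\log\{\beta_\nu(V_\nu)/V_\nu\}.
\]
Run \eqref{eq:U} from an independent uniform $U_\sigma$. By induction, $S_{i,\nu}^{(\sigma)}\le-\log U_\nu$ for any $h$. With \eqref{eq:restart}, this yields
\begin{equation}\label{eq:dom}
\exp(-S_{i,t})\ge U_t\quad\text{on }\bar H_{i,t}.
\end{equation}

Every chart is non-decreasing in its observations, so the number $R$ of signals is a non-decreasing function of $(\mathbf Z_1,\dots,\mathbf Z_t)$. Condition on $U_\sigma,V_{\sigma+1},\dots,V_t$. The vectors $\mathbf Z_\nu$ remain independent. Those with $\nu\le\sigma$ keep their distributions. For $\nu>\sigma$, the distribution of $\mathbf Z_\nu$ is its conditional distribution given $Z_{i,\nu}$, which is stochastically non-increasing in $V_\nu$ by Condition~\ref{cond:pd}. Stochastic order is preserved under products, so
\[
\pr(R\le r\mid U_\sigma,V_{\sigma+1},\dots,V_t)=f_r(V_{\sigma+1},\dots,V_t)
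\]
with $f_r$ non-decreasing. By Lemma~\ref{lem:key}, $U_t$ is uniform and $\pr(R\le r\mid U_t\le u)$ is non-decreasing in $u$. By \eqref{eq:dom} and Lemma~\ref{lem:by},
\[
E\left\{\frac{1(\bar H_{i,t},\,P_{i,t}\le qR/N)}{R}\right\}\le E\left\{\frac{1(U_t\le qR/N)}{R}\right\}\le\frac qN .
\]
This proves the theorem. \hfill$\square$

\medskip\noindent\emph{Proof of Corollary~\ref{cor:max}.} For finite $t$, feed $\mathbf Z_t,\dots,\mathbf Z_1$, in that order, into ordinary charts with $h=\infty$. The final values are $\log\max_{k\le t}M_{i,k}$, and the last display applies to each of the $m_0$ null streams.

As $t\to\infty$ the $p$-values decrease to their limits. For all but countably many levels $q'$, almost surely no limit equals a critical value $q'r/N$. At such levels the rejection sets converge, and the bound $q'm_0/N$ passes to $t=\infty$. Finally let $q'\downarrow q$, noting that the BH rejection set is right-continuous in the level. The last assertion holds because the rejection sets increase with $t$. \hfill$\square$

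\medskip\noindent\emph{Proof of \eqref{eq:steady}.} The normal distribution has increasing hazard, so $B(z)-z$ is non-increasing. Hence $B(z)\le B(0)+\max(z,0)$. By induction, the barycentre chart exceeds the ordinary chart by at most $B(0)$. Passing to the steady state gives $P_\infty^*(s)\ge e^{-s-B(0)}$ for $s\ge0$. By \eqref{eq:dom}, $P_\infty^*(S_{i,t})\ge e^{-B(0)}U_t$ on $\bar H_{i,t}$. The number of signals is still non-decreasing in the observations, so the proof of Theorem~\ref{thm:fdr} applies with $c=e^{B(0)}q/N$ in Lemma~\ref{lem:by}. Finally, $e^{B(0)}=\Phi(\Delta/2)/\Phi(-\Delta/2)$. \hfill$\square$

\section*{Appendix 4}
\subsection*{Proof of Theorem~\ref{thm:t}}

Here and in Appendix 5 we divide the charts by $\Delta$, which does not affect exact $p$-values. In-control increments are then $N(-\mu,1)$ with $\mu=\Delta/2$. Let $T_k$ be the sum of a stream's increments at lags $1,\dots,k$, so that $S_t=\max(0,T_1,\dots,T_t)$.

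\medskip\noindent\emph{Upper bound.} Fix a stream, with $\sigma$ as in Appendix 3. If it signals falsely, then $S_t=T_k$ for some $1\le k\le t-\sigma$. Its $p$-value is then at least the uniform variable $U=\bar\Phi\{(T_k+k\mu)/\sqrt k\}$. All observations are jointly normal and have non-negative covariance with $T_k$, so their conditional distribution is stochastically non-decreasing in $T_k$. Lemma~\ref{lem:by} therefore applies to $U$ and $R$, and bounds the contribution of this stream and this $k$ by $q/N$. There are at most $Nt$ such pairs.

\medskip\noindent\emph{Lower bound.} We place the streams on a tree, as in the generalized random energy model of Derrida (1985). Limits are as $\mu\to\infty$ with $t$ fixed. For $1\le k\le t$ put
\[
z_k=1+\frac1{4k},\qquad s_k=kz_k\mu,\qquad e_k=k(1+z_k)^2,\qquad p_k=P_t^*(s_k).
\]
In control, $\pr(T_l\ge s_k)=\bar\Phi\{\mu(k+1/4+l)/\sqrt l\}$. Since $k(k-1)<(k+1/4)^2<k(k+1)$, the argument is uniquely minimized over positive integers at $l=k$. Hence
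\[
p_k\sim\pr(T_k\ge s_k)=\exp\{-e_k\mu^2/2+o(\mu^2)\}.
\]
Let $n_0=1$, and let $n_k$ be the largest multiple of $n_{k-1}$ not exceeding $q/p_k$. The $e_k$ increase, so $n_kp_k\to q$.

Take a rooted tree of depth $t$ in which each vertex at depth $k-1$ has $n_k/n_{k-1}$ children. Attach independent $N(-\mu,1)$ variables to the vertices other than the root. The $N=n_t$ leaves are the streams, and the increment of a leaf at lag $k$ is the variable at depth $k$ on its path from the root. All streams are in control, different times are independent, and all correlations are $0$ or $1$.

Fix a small $\delta>0$. Call a vertex at depth $k$ \emph{good} if the sums along its path satisfy
\[
T_k\ge s_k,\qquad T_j\le(jz_k+\delta)\mu\quad(1\le j<k).
\]
The $N/n_k$ leaves descending from a good vertex have $p$-values at most $p_k\le q/n_k$, so BH rejects them. If $G_k$ is the number of good vertices at depth $k$, it therefore suffices to prove
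\begin{equation}\label{eq:goal}
\limsup\pr(G_1=\dots=G_t=0)\le e^{-qt}.
\end{equation}

Given $T_k\ge s_k$, we have $T_k/\mu\to kz_k$ in probability. Also $T_j-jT_k/k$ is independent of $T_k$, with mean zero and variance not depending on $\mu$. So the constraints on $T_j$ hold with conditional probability tending to $1$, and $EG_k\to q$.

Let $\mathcal F_k$ be generated by the variables at depths up to $k$. Write
\[
Y_k=E(G_k\mid\mathcal F_{k-1})=\sum_v\pi_v,\qquad\pi_v=\pr(v\text{ is good}\mid\mathcal F_{k-1}),
\]
where $v$ runs over the vertices at depth $k$. Consider $v$ and $v'$, possibly equal, whose parents' paths share exactly $j$ variables. If $j=0$, then $\pi_v$ and $\pi_{v'}$ are independent. If $1\le j<k$, they are independent given the shared variables, and the constraint on $T_j$ gives
\[
E(\pi_v\pi_{v'})\le E(\pi_v)\,\pr[T_{k-j}\ge\{(k-j)z_k-\delta\}\mu].
\]
For each $v$ there are at most $n_k/n_j$ such $v'$. Thus
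\[
\var Y_k\le EG_k\sum_{j=1}^{k-1}\exp\left[\frac{\mu^2}2\left\{e_k-e_j-(k-j)\Big(1+z_k-\frac\delta{k-j}\Big)^2+o(1)\right\}\right].
\]
At $\delta=0$ the constant in braces is $j\{(1+z_k)^2-(1+z_j)^2\}$, which is negative because $z_k<z_j$. For small $\delta$ we conclude that $Y_k\to q$ in probability for each $k\le t$.

Given $\mathcal F_{k-1}$, the vertices at depth $k$ are good independently, so $\pr(G_k=0\mid\mathcal F_{k-1})\le e^{-Y_k}$. It follows that
\[
\pr(G_1=\dots=G_k=0)\le e^{-q}\pr(G_1=\dots=G_{k-1}=0)+o(1),
\]
which proves \eqref{eq:goal}.

\section*{Appendix 5}
\subsection*{Proof of Theorem~\ref{thm:equi}}

As in Dobriban (2026) and Lei (2026), we use a factor model with many streams. We place the BH threshold where excursions of one and two steps are equally likely. Put
\[
r=1/\sqrt2,\qquad a=\sqrt2+1,\qquad b=\sqrt2-1,\qquad c=b/a,\qquad m=1/q-1,
\]
so that $0<c<r<1$. For a small fixed $\lambda>0$, let
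\[
\sqrt\rho=\frac\lambda{a\mu},\qquad\epsilon=2m\,\frac{\bar\Phi(a\mu)}{\bar\Phi(b\mu)},\qquad s(x)=\sqrt2\,\mu+\frac x{a\mu}.
\]
The noise in stream $i$ at time $\nu$ is $\sqrt\rho\,W_\nu+\sqrt{1-\rho}\,\xi_{i,\nu}$, where the $W_\nu$ and $\xi_{i,\nu}$ are independent standard normal variables. Exactly $\lceil\epsilon N\rceil$ streams change at time $2$. We let $N\to\infty$ and then $\mu\to\infty$, so that $\epsilon\to0$.

Write $W=(W_1,W_2)$, $A=W_2$, $C=r(W_1+W_2)$ and $P=P_2^*$. Let $G_0(s)$ and $G_1(s)$ denote $\pr(S_2\ge s\mid W)$ for an unchanged and a changed stream respectively, and put $G=(1-\epsilon)G_0+\epsilon G_1$. In Steps 1--3, $W$ is fixed with $\|W\|\le\lambda^{-1/2}$.

\medskip\noindent\emph{Step 1: limits near the threshold.} For $s>0$, an unchanged stream has $S_2\ge s$ when its standardized $T_1$ is at least $y_1=s+\mu$ or its standardized $T_2$ is at least $y_2=r(s+2\mu)$. These two variables have correlation $r<1$, both unconditionally and given $W$. As $y_1,y_2\ge\mu$, the probability of the intersection is negligible relative to the sum of the two probabilities, uniformly in $s>0$. At $s=s(x)$ we have $y_1=a\mu+x/(a\mu)$ and $y_2=a\mu+rx/(a\mu)$.

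For a changed stream, $T_2>T_1$ requires a positive increment at time $1$. Hence
\begin{equation}\label{eq:G1}
G_1(s)=\pr(T_1\ge s\mid W)+O\{\bar\Phi(\mu)\}
\end{equation}
uniformly in $s>0$, and $\bar\Phi(\mu)=o\{\bar\Phi(b\mu)\}$.

Put $L(\theta,w)=\exp(\theta w-\theta^2/2)$ and $\omega(x)=e^{-x}/(e^{-x}+e^{-rx})$. Mills' ratio now gives, locally uniformly in $x$,
\begin{align*}
\frac{G_0\{s(x)\}}{P\{s(x)\}}&\to\Lambda(x)=\omega(x)L(\lambda,A)+\{1-\omega(x)\}L(\lambda,C),\\
\frac{\epsilon G_1\{s(x)\}}{P\{s(x)\}}&\to\Gamma(x)=\frac{2m\,L(c\lambda,A)\,e^{-cx}}{e^{-x}+e^{-rx}}.
\end{align*}
The function $\Gamma$ increases from $0$ to $\infty$ with logarithmic derivative at least $r-c$. Both $\Lambda-1$ and $\Lambda'$ are $O(\lambda^{1/2})$, uniformly in $x$ and in the permitted $W$. For small $\lambda$, the derivative of $\Lambda+\Gamma$ is therefore positive wherever $\Lambda+\Gamma=1/q$. This equation thus has a unique root $x^*$, at which $\Lambda+\Gamma$ crosses $1/q$ from below.

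\medskip\noindent\emph{Step 2: no earlier crossing.} Let $K>0$ and $0<s\le s(-K)$. The standard normal hazard at $y$ lies between $y$ and $\max(y,0)+1$. Since $y_1,y_2\in[\mu,a\mu]$, we obtain, uniformly in $s$,
\[
G_0(s)\le\sum_{j=1}^2\bar\Phi(y_j-\sqrt\rho\,\|W\|)\le\{e^{\lambda\|W\|}+o(1)\}P(s).
\]
By \eqref{eq:G1} and $P(s)\ge\bar\Phi(s+\mu)$, also uniformly,
\[
\frac{\epsilon G_1(s)}{P(s)}\le\{1+o(1)\}\,\frac{\epsilon\,\pr(T_1\ge s\mid W)}{\bar\Phi(s+\mu)},
\]
where $T_1$ belongs to a changed stream. For large $\mu$ the last fraction increases on this range of $s$, because the hazard of its numerator is at most $b\mu+O(1)$ and that of its denominator is at least $\mu$. At $s(-K)$ it tends to $2mL(c\lambda,A)e^{-(1-c)K}$.

Take $\lambda$ so small that $\exp(\lambda^{1/2})<1/q$, and then take $K$ large. Together with Step 1 and $G(0)=P(0)=1$, this shows that for each $\delta>0$ and all large $\mu$,
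\begin{equation}\label{eq:cross}
\sup_{0\le s\le s(x^*-\delta)}\frac{G(s)}{P(s)}<\frac1q<\frac{G\{s(x^*+\delta)\}}{P\{s(x^*+\delta)\}}.
\end{equation}

\medskip\noindent\emph{Step 3: the false discovery proportion.} Let $\hat G_N(s)$ be the fraction of charts that are at least $s$. BH rejects stream $i$ exactly when $P(s)\le q\hat G_N(s)$ for some $s\in[0,S_{i,2}]$. Given $W$ the streams are independent, so the Glivenko--Cantelli theorem applies to each of the two kinds of stream. For fixed $\mu$, $P$ is bounded away from zero on bounded intervals. By \eqref{eq:cross}, almost surely for large $N$, BH rejects all charts above $s(x^*+\delta)$ and none below $s(x^*-\delta)$. The lower limit of the false discovery proportion is thus at least
\[
(1-\epsilon)\,G_0\{s(x^*+\delta)\}/G\{s(x^*-\delta)\}.
\]
This tends to $q\Lambda(x^*)$ as $\mu\to\infty$ and then $\delta\to0$. Two applications of Fatou's lemma give
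\begin{equation}\label{eq:fatou}
\liminf_{\mu\to\infty}\liminf_{N\to\infty}\mathrm{FDR}\ge q\,E\{\Lambda(x^*)\,1(\|W\|\le\lambda^{-1/2})\}.
\end{equation}

\medskip\noindent\emph{Step 4: expansion in $\lambda$.} At $\lambda=0$ the root is $x^*=0$, and $\Lambda+\Gamma$ has derivative $D=m(1+r-2c)/2>0$ there. The implicit function theorem, in the variables $(\lambda A,\lambda C,\lambda^2)$, gives
\[
x^*=-\frac\lambda D\left(\frac{A+C}2+mcA\right)+O\{\lambda^2(1+\|W\|^2)\}
\]
uniformly on $\|W\|\le\lambda^{-1/2}$. Since $\omega(0)=1/2$ and $\omega'(0)=-(1-r)/4$,
\begin{align*}
\Lambda(x^*)-\Lambda(0)&=\{\omega(x^*)-1/2\}\{L(\lambda,A)-L(\lambda,C)\}\\
&=\frac{(1-r)\lambda^2}{4D}(A-C)\left(\frac{A+C}2+mcA\right)+O\{\lambda^3(1+\|W\|^3)\}.
\end{align*}
Now $E\Lambda(0)=1$, $E(A^2-C^2)=0$ and $E\{(A-C)A\}=1-r$. Restricting these expectations to $\|W\|\le\lambda^{-1/2}$ changes them by $o(\lambda^3)$. The right side of \eqref{eq:fatou} is therefore
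\[
q\left\{1+\frac{c(1-r)^2}{2(1+r-2c)}\,\lambda^2+O(\lambda^3)\right\},
\]
which exceeds $q$ for small $\lambda$. Fixing such a $\lambda$, then a large $\mu$ and then a large $N$ proves the theorem.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item arXiv:2612.26661 (2026). E-processes in a common filtration: a dependence structure for merging p-values.
\item Az\'ema, J. and Yor, M. (1979). Une solution simple au probl\`eme de Skorokhod. \emph{S\'eminaire de Probabilit\'es} XIII, 90--115.
\item Balsubramani, A. (2020). p-value peeking and estimating extrema. arXiv:2011.01343.
\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Statist. Soc.} B 57, 289--300.
\item Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.
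\item Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. \emph{Electron. J. Statist.} 2, 963--992.
\item Dandapanthula, S. and Ramdas, A. (2025). Multiple testing in multi-stream sequential change detection. arXiv:2501.04130, version of October 2026.
\item Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. \emph{J. Physique Lett.} 46, 401--407.
\item Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.
\item Dubins, L. E. and Gilat, D. (1978). On the distribution of maxima of martingales. \emph{Proc. Amer. Math. Soc.} 68, 337--338.
\item Fischer, L. and Ramdas, A. (2024). Improving Wald's (approximate) sequential probability ratio test by avoiding overshoot. arXiv:2410.16076.
\item Gandy, A. and Lau, F. D.-H. (2012). Non-restarting CUSUM charts and control of the false discovery rate. arXiv:1204.4333.
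\item Grigg, O. A. and Spiegelhalter, D. J. (2008). An empirical approximation to the null unbounded steady-state distribution of the cumulative sum statistic. \emph{Technometrics} 50, 501--511.
\item Lee et al.\ (2025). Sequential change point detection with FDR control in reconfigurable sensor networks. arXiv:2504.06526.
\item Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini--Hochberg procedure's FDR? arXiv:2607.14812.
\item Page, E. S. (1954). Continuous inspection schemes. \emph{Biometrika} 41, 100--115.
\item Tavyrikov, Y., Goeman, J. J. and de Heide, R. (2025). Carefree multiple testing with e-processes. arXiv:2501.19360.
\item Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. \emph{J. R. Statist. Soc.} B 84, 822--852.
\end{list}

\end{document}
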